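# Hausdorff continuity of plenary hulls and set-valued approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We answer the question of Xu whether the plenary hull preserves Hausdorff continuity. For compact convex sets of real $m\times n$ matrices it does so if and only if $\min\{m,n\}=1$ or $m=n=2$. On bounded families of such sets in the $2\times2$ case it is Hölder continuous, with the sharp exponent $1/2$. In the remaining dimensions, a Lipschitz mapping with a continuous Clarke generalized Jacobian can have a discontinuous Ioffe-Ralph generalized Jacobian, and the possible sets of discontinuity are exactly the nowhere dense $F_\sigma$ sets. If a mapping with compact convex values is a point-based set-valued approximation at every point, we show that, outside a countable set of points, every matrix added by the plenary hull is unstable under convex perturbations. Finally we find, up to an absolute factor, the best Lipschitz constant of an outer approximation to the plenary hull on the compact convex subsets of a ball.

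**Key words.** plenary sets – Hausdorff continuity – Ioffe-Ralph generalized Jacobian – *PBSVA*

## 1. Introduction

Let $\mathcal A$ be a set of real $m\times n$ matrices. Its plenary hull, introduced by Sweetser [16], is

$$plen\,\mathcal A=\{V\in R^{m\times n}: Va\in\mathcal Aa\ \text{ for all } a\in R^n\}.$$

When $\mathcal A$ is the Clarke generalized Jacobian $\partial F(x)$ of a locally Lipschitz mapping, the hull is the Ioffe-Ralph generalized Jacobian $\mathcal CF(x)$. See Hiriart-Urruty [8], Imbert [9] and Ralph [13].

Xu [17] brought this operation into the study of Newton's method for nonsmooth equations. He introduced point-based set-valued approximations (*PBSVA*s), and proved that the plenary hull preserves the *PBSVA* property, nonsingularity and, for locally bounded mappings with compact values, Hausdorff upper semi-continuity. Consequently the matrices in the method of Qi and Sun [12] may be taken from $\mathcal CF$. Xu also used Hausdorff continuous approximations to $\partial F$, and he left open whether $plen$ preserves Hausdorff continuity [17, Section 2.2].

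We know of no earlier answer. Two partial results follow from general principles. By upper semi-continuity and Fort's theorem [5], the discontinuities form a meagre set. By a Slater-type argument in the manner of Robinson [14], there are none at convex sets with interior points. The second result says little about semi-smooth mappings, whose generalized Jacobians turn out to have empty interior at all but countably many points. The lamination hull, which is also defined through rank-one matrices, behaves differently: Kolář [10] and Harris [7] showed that it is not even upper semi-continuous.

In this paper we settle the question. Without convexity the answer is negative for every $n\ge2$, for a simple reason. For compact convex sets it is positive exactly when $\min\{m,n\}=1$ or $m=n=2$. In the first case $plen$ is the identity. In the second it is not, and we prove that two sets of diameter at most $d$ at Hausdorff distance $\delta$ have plenary hulls at distance at most $\sqrt{2d\delta}+4\delta$. The exponent $1/2$ cannot be increased.

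In all other dimensions we describe the failure. For a Hausdorff continuous mapping with compact convex values, the discontinuities of the plenary hull form a nowhere dense $F_\sigma$ set. Conversely, every such subset of $R^n$ is the set of discontinuities of $\mathcal CF$ for some $F$ whose Clarke generalized Jacobian is Lipschitz continuous.

The *PBSVA* property itself forces instability. If a mapping with compact convex values is a *PBSVA* at every point, then, outside a countable set of points, each matrix added by $plen$ stays a fixed distance away from the plenary hulls of suitable arbitrarily close convex sets. This applies to $\partial F$ for every semi-smooth $F$. Since such an $F$ is strictly differentiable almost everywhere, as shown by Gfrerer and Outrata [6], the statement concerns its kinks.

Section 2 contains the preliminaries and a construction of mappings with a prescribed generalized Jacobian. In Section 3 we prove the instability results and give counterexamples. In Section 4 we treat $2\times2$ matrices and characterize the sets of discontinuity. In Section 5 we determine the cost of replacing $plen$ by a Lipschitz continuous operation.

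## 2. Plenary hulls and generalized Jacobians

### 2.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $B$ for the closed unit ball of $R^{m\times n}$, and $B(x,r)$ for a closed ball in $R^n$. The inner product of matrices is $\langle V,M\rangle=\operatorname{tr}V^TM$. The dual norm $\|M\|_*$ is the sum of the singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The set of matrices of rank at most one is denoted by $\mathcal R$. On $\mathcal R$ the two norms agree.

Let $\mathcal K$ be the family of nonempty compact convex subsets of $R^{m\times n}$, with the Hausdorff distance $d_H$. For $\mathcal A\in\mathcal K$ put $h_{\mathcal A}(M)=\max_{A\in\mathcal A}\langle A,M\rangle$. Then

$$\operatorname{dist}(V,\mathcal A)=\max_{\|M\|_*\le1}\big(\langle V,M\rangle-h_{\mathcal A}(M)\big),\qquad d_H(\mathcal A,\mathcal B)=\max_{\|M\|_*\le1}|h_{\mathcal A}(M)-h_{\mathcal B}(M)|.\tag{1}$$

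Convergence in $\mathcal K$ is equivalent to pointwise convergence of support functions [15, Section 1.8]. A set is *plenary* if it equals its plenary hull. Closed balls in the operator norm are plenary.

For locally Lipschitz $F:R^n\to R^m$, the set $\partial F(x)$ is the convex hull of all limits of $\nabla F(y)$ as $y\to x$ through points of differentiability, and $\mathcal CF(x)=plen\,\partial F(x)$.

Following [17], a set-valued mapping $\mathcal AF$ is a *PBSVA* of $F$ at $x^*$, written $\mathcal AF\in\mathcal M(F,x^*)$, if

$$\sup_{A\in\mathcal AF(x)}\|F(x)-F(x^*)-A(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*.\tag{2}$$

If $F$ is semi-smooth at $x^*$, then $\partial F\in\mathcal M(F,x^*)$ [17, Theorem 4].

### 2.2. Plenary hulls and their support functions

We first dispose of sets which need not be convex.

**Proposition 1.** *The operation $plen$ preserves the Hausdorff continuity of all mappings with nonempty compact values in $R^{m\times n}$ if and only if $n=1$.*

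*Proof.* For $n=1$ every set is plenary. Let $n\ge2$. Finite sets are plenary: if $V\in plen\{A_1,\dots,A_k\}$, the kernels of the matrices $V-A_i$ cover $R^n$, so one of them equals $R^n$.

Fix a unit vector $b\in R^m$ and put $A_\theta=b\,(\cos\theta,\sin\theta,0,\dots,0)$. Let $\mathcal A(0)=\{A_\theta:0\le\theta\le2\pi\}$, and for $s>0$ let

$$\mathcal A(s)=\{A_{\min\{ks,2\pi\}}:k=0,1,\dots\}.$$

This mapping is Hausdorff continuous on $[0,\infty)$. For $s>0$ the set $plen\,\mathcal A(s)=\mathcal A(s)$ consists of matrices of norm one, whereas $0\in plen\,\mathcal A(0)$. □

From now on we work in $\mathcal K$. The next proposition is essentially known. For generalized Jacobians, see [8] for (3) and [9] for (4).

**Proposition 2.** *Let $\mathcal A\in\mathcal K$.*

*(a) For $t\ge0$,*

$$plen(\mathcal A+tB)=\{V:\langle V,R\rangle\le h_{\mathcal A}(R)+t\|R\|\ \text{ for all }R\in\mathcal R\}.\tag{3}$$

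*In particular, $plen$ commutes on $\mathcal K$ with translation and transposition, and it is the identity on $\mathcal K$ if $\min\{m,n\}=1$.*

*(b) The set $plen\,\mathcal A$ belongs to $\mathcal K$, and its support function is*

$$g_{\mathcal A}(M)=\inf\Big\{\sum_{i=1}^kh_{\mathcal A}(R_i):\ k\ge1,\ R_i\in\mathcal R,\ \sum_{i=1}^kR_i=M\Big\}.\tag{4}$$

*It suffices to take $k=mn$.*

*(c) If $\mathcal A_k\to\mathcal A$ in $\mathcal K$, then $\limsup_kg_{\mathcal A_k}(M)\le g_{\mathcal A}(M)$ for every $M$.*

We call a sum as in (4) a *decomposition* of $M$, and $\sum h_{\mathcal A}(R_i)$ its *cost*.

*Proof.* (a) Apply the separation theorem to the compact convex set $(\mathcal A+tB)a$, and use $b^TVa=\langle V,ba^T\rangle$.

(b) The function $g_{\mathcal A}$ is sublinear and $h_{\mathcal A}\le g_{\mathcal A}<\infty$. Hence it is the support function of $\{V:\langle V,\cdot\rangle\le g_{\mathcal A}\}\in\mathcal K$, and this set is $plen\,\mathcal A$ by (a). Given a decomposition, minimize $\sum t_ih_{\mathcal A}(R_i)$ subject to $\sum t_iR_i=M$ and $t_i\ge0$. This linear program is feasible and bounded below by $h_{\mathcal A}(M)$. It has an optimal basic solution, with at most $mn$ nonzero components.

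(c) The cost of each fixed decomposition is continuous in $\mathcal A$. □

### 2.3. Prescribed generalized Jacobians

The following result turns examples of set-valued mappings into examples of generalized Jacobians. Its proof adapts the Baire category method used for real functions by Borwein, Moors and Wang [3]. Bartl and Fabian [1] showed that $\partial F$ can be prescribed arbitrarily at a single point.

**Proposition 3.** *Let $\mathcal A:R^n\to\mathcal K$ be bounded and Hausdorff continuous. Suppose that $0\in\operatorname{int}\mathcal A(x)$ for all $x$ in a dense set. Then there is a Lipschitz mapping $F:R^n\to R^m$ with $\partial F(x)=\mathcal A(x)$ for every $x$.*

*Proof.* By continuity and boundedness, $0\in\mathcal A(x)\subset LB$ for all $x$ and some $L>0$. Let $X$ be the set of Lipschitz mappings with $\nabla F(x)\in\mathcal A(x)$ almost everywhere, with the topology of locally uniform convergence. It contains $0$, and its members are $L$-Lipschitz.

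Locally uniform convergence of $L$-Lipschitz mappings implies weak* convergence of their Jacobians. It therefore preserves any inequality $\langle\nabla F(x),M\rangle\le\psi(x)$, with $\psi$ continuous, that holds almost everywhere on an open set. Taking rational $M$ and $\psi(x)=h_{\mathcal A(x)}(M)$, we see that $X$ is closed in $C(R^n,R^m)$. Thus $X$ is a Baire space.

Consider the countably many triples consisting of an open ball $U$ with rational center and radius, a rational matrix $M$, and a rational number $c$ such that $c<h_{\mathcal A(x)}(M)$ on $U$. Each set

$$X_{U,M,c}=\{F\in X:\langle\nabla F,M\rangle\le c\ \text{ almost everywhere on }U\}$$

is closed. We show that it has empty interior.

Let $F\in X$. Choose $x_0\in U$ with $0\in\operatorname{int}\mathcal A(x_0)$, and $V\in\mathcal A(x_0)$ with $\langle V,M\rangle>c$. By (1), there is $s>0$ such that $sB\subset\mathcal A(x)$ near $x_0$. Take $\lambda\in(0,1)$ with $\lambda\langle V,M\rangle>c$, and put $\rho=(1-\lambda)s/2$. For small $r>0$ we have $sB\subset\mathcal A(x)$ and $V\in\mathcal A(x)+\rho B$ on $B(x_0,r)$. Define

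$$\varphi(x)=\min\Big\{1,\max\Big\{0,\frac{\rho}{2L}\log\frac r{\|x-x_0\|}\Big\}\Big\},\qquad\varphi(x_0)=1,$$

$$G(x)=\lambda F(x)+\lambda\varphi(x)\big[F(x_0)+V(x-x_0)-F(x)\big].$$

The bracket has norm at most $2L\|x-x_0\|$, and $\|\nabla\varphi(x)\|\le\rho/(2L\|x-x_0\|)$. Hence, almost everywhere on $B(x_0,r)$,

$$\nabla G(x)\in\lambda\big[(1-\varphi)\nabla F(x)+\varphi V+\rho B\big]\subset\lambda\mathcal A(x)+(1-\lambda)sB\subset\mathcal A(x).$$

Outside this ball $G=\lambda F$, so $G\in X$. Near $x_0$ we have $\nabla G=\lambda V$, so $G\notin X_{U,M,c}$. Finally, $G\to F$ as $\lambda\to1$ and $r\to0$.

By Baire's theorem, some $F\in X$ lies in none of the sets $X_{U,M,c}$. Shrinking $U$ to a point $x$ gives $h_{\partial F(x)}(M)\ge h_{\mathcal A(x)}(M)$ for rational $M$. Thus $\mathcal A(x)\subset\partial F(x)$.

Conversely, let $F$ be differentiable at $y$. The mappings $z\mapsto(F(y+tz)-F(y))/t$ converge locally uniformly to $z\mapsto\nabla F(y)z$ as $t\downarrow0$. For any $\epsilon>0$ and small $t$, their Jacobians lie in $\mathcal A(y)+\epsilon B$ almost everywhere on the unit ball. Weak* convergence gives $\nabla F(y)\in\mathcal A(y)$. Continuity and convexity now yield $\partial F(x)\subset\mathcal A(x)$ for every $x$. □

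## 3. Instability of the plenary hull

### 3.1. Matrices which agree in one direction

**Definition 1.** *Let $\mathcal A\in\mathcal K$. A matrix $V\in plen\,\mathcal A$ is stable if $\operatorname{dist}(V,plen\,\mathcal A_k)\to0$ for every sequence $\mathcal A_k\to\mathcal A$ in $\mathcal K$.*

Every member of $\mathcal A$ is stable. To study the added matrices, put

$$\kappa(\mathcal A)=\min_{\|e\|=1}\ \max_{A,A'\in\mathcal A}\|(A-A')e\|.$$

**Theorem 1.** *Let $\mathcal A\in\mathcal K$, $V\in R^{m\times n}$ and $\eta>0$. There is an affine image $\mathcal B\in\mathcal K$ of $\mathcal A$ such that*

$$d_H(\mathcal A,\mathcal B)\le\kappa(\mathcal A)+\eta,\qquad\operatorname{dist}(V,plen\,\mathcal B)\ge\operatorname{dist}(V,\mathcal A)-\kappa(\mathcal A)-\eta.$$

*Proof.* After a translation we may assume $0\in\mathcal A$. Let $e$ attain $\kappa=\kappa(\mathcal A)$, and put $\mathcal A_0=\mathcal A(I-ee^T)$. Then $d_H(\mathcal A,\mathcal A_0)\le\kappa$, and $Ae=0$ for $A\in\mathcal A_0$. By (1), there is $M$ with $\|M\|_*\le1$ and

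$$\langle V,M\rangle-h_{\mathcal A_0}(M)\ge\operatorname{dist}(V,\mathcal A)-\kappa.\tag{5}$$

Let $f_1,\dots,f_m$ be the standard basis of $R^m$, and write $M=\sum_jf_ja_j^T$. Let $v(A)\in R^m$ have the components $v_j(A)=f_j^TAa_j$, whose sum is $\langle A,M\rangle$. For $s>0$ define

$$A_s=A-s\,v(A)e^T,\qquad\mathcal B_s=\{A_s:A\in\mathcal A_0\}.$$

Then $d_H(\mathcal A_0,\mathcal B_s)=O(s)$. The matrices

$$R_0=-s^{-1}(f_1+\dots+f_m)e^T,\qquad R_j=f_j(a_j+s^{-1}e)^T,\quad j=1,\dots,m,$$

form a decomposition of $M$. For $A\in\mathcal A_0$, using $Ae=0$, we obtain

$$\langle A_s,R_0\rangle=\langle A,M\rangle,\qquad\langle A_s,R_j\rangle=-s\,v_j(A)\,e^Ta_j,\quad j=1,\dots,m.$$

Hence $g_{\mathcal B_s}(M)\le h_{\mathcal A_0}(M)+O(s)$. By (1) and (5), the set $\mathcal B=\mathcal B_s$ has the required properties for small $s$. □

**Corollary 1.** *Let $\mathcal A\in\mathcal K$ and $\kappa(\mathcal A)=0$. Then no matrix in $plen\,\mathcal A\setminus\mathcal A$ is stable. Moreover, $plen:\mathcal K\to\mathcal K$ is continuous at $\mathcal A$ if and only if $\mathcal A$ is plenary.*

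*Proof.* Theorem 1 gives the first assertion and the necessity in the second. If $\mathcal A$ is plenary and $\mathcal A_k\to\mathcal A$, then $h_{\mathcal A_k}\le g_{\mathcal A_k}$ and Proposition 2(c) give $g_{\mathcal A_k}\to h_{\mathcal A}=g_{\mathcal A}$. □

### 3.2. Point-based set-valued approximations

Condition (2) makes the members of $\mathcal AF(x)$ nearly agree in the direction $x-x^*$. Theorem 1 therefore applies to every *PBSVA* with compact convex values.

**Theorem 2.** *Let $D\subset R^n$ be open, $F:D\to R^m$ and $\mathcal AF:D\to\mathcal K$.*

*(a) Suppose that $\mathcal AF\in\mathcal M(F,x^*)$, and let $V(x)\in plen\,\mathcal AF(x)$ be any selection. There is $\mathcal BF\in\mathcal M(F,x^*)$ with values in $\mathcal K$ and $\mathcal BF(x^*)=\mathcal AF(x^*)$ such that, as $x\to x^*$ with $x\ne x^*$,*

$$d_H(\mathcal AF(x),\mathcal BF(x))\to0,\qquad\operatorname{dist}(V(x),plen\,\mathcal BF(x))\ge\operatorname{dist}(V(x),\mathcal AF(x))-o(1).$$

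*(b) Suppose that $\mathcal AF\in\mathcal M(F,x^*)$ for every $x^*\in D$. Then, for all but countably many $x\in D$, we have $\kappa(\mathcal AF(x))=0$ and no matrix in $plen\,\mathcal AF(x)\setminus\mathcal AF(x)$ is stable. In particular, this holds for $\mathcal AF=\partial F$ when $F$ is semi-smooth on $D$.*

*Proof.* Subtracting the expressions in (2) for two members of $\mathcal AF(x)$ shows that

$$\kappa(\mathcal AF(x))\to0\quad\text{as }x\to x^*,\ x\ne x^*.\tag{6}$$

For (a), obtain $\mathcal BF(x)$ for $x\ne x^*$ from Theorem 1 with $\eta=\|x-x^*\|$. A perturbation of size $o(1)$ preserves (2).

For (b), relation (6) shows that, for each integer $j\ge1$, the set $\{x\in D:\kappa(\mathcal AF(x))\ge1/j\}$ has no accumulation point in $D$. It is therefore countable. Outside the union of these sets, Corollary 1 applies. □

*Remark 1.* Let $\Phi:\mathcal K\to\mathcal K$ be continuous, with $\mathcal A\subset\Phi(\mathcal A)\subset plen\,\mathcal A$. Every member of $\Phi(\mathcal A)$ is stable. Hence, for semi-smooth $F$, we have $\Phi(\partial F(x))=\partial F(x)$ outside a countable set.

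*Remark 2.* The instability concerns the admissible matrices, and does not affect the convergence theorems of [17]. Indeed, if $Vp=-F(x)$ with $V\in plen\,\mathcal AF(x)$, then $Ap=-F(x)$ for some $A\in\mathcal AF(x)$, so the two sets produce the same Newton steps.

### 3.3. Examples

Let $u_j=(\cos\theta_j,\sin\theta_j)^T$ with $\theta_j=2\pi j/3$, $j=1,2,3$. Then $\sum u_j=0$ and $\sum u_ju_j^T=\frac32I$.

*Example 1.* For $0\le\eta\le1$ let

$$\mathcal D_\eta=\left\{\begin{pmatrix}p&q&\eta p\\q&-p&-\eta q\end{pmatrix}:p^2+q^2\le1\right\},\qquad E=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.$$

We have $0\in\mathcal D_\eta\subset2B$ and $d_H(\mathcal D_\eta,\mathcal D_{\eta'})\le|\eta-\eta'|$. Since every vector of $R^2$ is fixed by a reflection, $E\in plen\,\mathcal D_0$.

Now let $\eta>0$ and $R_j=u_j(\eta u_j^T,-1)$. For $A\in\mathcal D_\eta$,

$$\langle A,R_j\rangle=\eta(p\cos2\theta_j+q\sin2\theta_j)-\eta(p\cos\theta_j-q\sin\theta_j)=0,$$

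because $2\theta_j\equiv-\theta_j$ modulo $2\pi$. Also $\sum R_j=\frac32\eta E$ and $\|R_j\|=\sqrt{1+\eta^2}$. By (3), every $V\in plen(\mathcal D_\eta+tB)$ satisfies $\langle V,E/2\rangle\le t\sqrt{1+\eta^2}/\eta$. As $\|E/2\|_*=1$, it follows that

$$\operatorname{dist}\big(E,plen(\mathcal D_\eta+tB)\big)\ge1-\frac t\eta\sqrt{1+\eta^2}\qquad(0<\eta\le1,\ t\ge0).\tag{7}$$

With $t=0$, this shows that $plen\,\mathcal D_\eta$ is discontinuous at $\eta=0$.

These statements remain true after transposition and after adding zero rows and columns. We keep the notation $\mathcal D_\eta$, $E$ whenever $\min\{m,n\}\ge2$ and $\max\{m,n\}\ge3$.

The perturbed sets in Theorem 2 need not be generalized Jacobians. In the next example the jump occurs among the generalized Jacobians of one semi-smooth mapping.

*Example 2.* Put $w_j(t)=(u_j^T,t)^T\in R^3$, and define $F:R^2\times R\to R^3$ by

$$F(y,t)=\sum_{j=1}^3|u_j^Ty|\,w_j(t).$$

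This mapping is continuous and piecewise polynomial, hence semi-smooth. It is differentiable exactly where all $u_j^Ty$ are nonzero, and the signs of these three numbers run over the six nonconstant vectors $s\in\{-1,1\}^3$. Therefore

$$\partial F(0,t)=\operatorname{conv}\Big\{\sum_js_jw_j(t)\,w_j(0)^T:\ s\text{ nonconstant}\Big\},$$

which is Lipschitz continuous in $t$.

For $t\ne0$, the vectors $w_j(t)$ form a basis. Let $w_j^*$ be the dual basis, and let $V\in\mathcal CF(0,t)$. Then $(w_j^*)^TVa=0$ whenever $w_j(0)^Ta=0$. Hence $V=\sum_jc_jw_j(t)w_j(0)^T$ for some scalars $c_j$, and the upper left $2\times2$ block of $V$ is symmetric.

For $t=0$, only that block is nonzero. The six vertices are $\pm(S_j-I/2)$, where $S_j=2u_ju_j^T-I$. The midpoints $(S_i-S_j)/2$, $i\ne j$, span a regular hexagon of inradius $3/4$ in the plane of symmetric matrices of trace zero. So $\partial F(0,0)$ contains $3/4$ times every reflection. It follows that $\mathcal CF(0,0)$ contains $\frac34J$, where $J$ is the rotation through a right angle. This matrix has distance at least $3/4$ from $\mathcal CF(0,t)$ for every $t\ne0$.

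Adding twice the identity to $F$ makes $\partial F(0,0)$ nonsingular. Thus the jump can occur at a solution satisfying the hypotheses of [17, Theorem 10].

## 4. Continuity of the plenary hull

### 4.1. Two by two matrices

The decompositions in Section 3 have large terms which nearly cancel. For $2\times2$ matrices, $\mathcal R$ is the zero set of a single quadratic form, and this allows us to shorten such terms at little cost.

**Theorem 3.** *Let $m=n=2$, let $\mathcal A\in\mathcal K$ have diameter at most $d$, and let $\delta\ge0$. Then*

$$plen(\mathcal A+\delta B)\subset plen\,\mathcal A+(\sqrt{2d\delta}+4\delta)B.\tag{8}$$

*Consequently, if $\mathcal B\in\mathcal K$ also has diameter at most $d$ and $d_H(\mathcal A,\mathcal B)\le\delta$, then*

$$d_H(plen\,\mathcal A,plen\,\mathcal B)\le\sqrt{2d\delta}+4\delta.\tag{9}$$

*Proof.* The cases $d=0$ and $\delta=0$ are trivial, so let $d,\delta>0$. Write $h=h_{\mathcal A}$ and fix $V\in plen(\mathcal A+\delta B)$.

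Any matrix $N$ is a sum $R'+R''$ of members of $\mathcal R$ with norms $\sigma_1(N)$ and $\sigma_2(N)$. We have $h(R')\le h(N)+h(-R'')$ and $h(R'')+h(-R'')\le d\|R''\|$. Applying (3) to $R'$ and $R''$, we get

$$\langle V,N\rangle\le h(N)+\delta\|N\|_*+d\,\sigma_2(N).\tag{10}$$

Let $\|M\|_*\le1$, and let $c$ be the cost of a decomposition of $M$ with four terms. By (1) and Proposition 2(b), inclusion (8) will follow once we prove

$$\langle V,M\rangle\le c+\sqrt{2d\delta}+4\delta.\tag{11}$$

Among the decompositions $M=R_1+\dots+R_k$ of cost at most $c$, choose one with the least $k$. Then $k\le4$. Put $q_{ij}=\det(R_i+R_j)$. The determinant is a quadratic form vanishing at each $R_i$, so

$$\det\Big(\sum_it_iR_i\Big)=\sum_{i<j}q_{ij}t_it_j.$$

We claim that the $q_{ij}$ are all nonnegative or all nonpositive. Otherwise $k\ge3$, and some pair satisfies $q_{ij}\det M\le0$. By the intermediate value theorem, there is $s\in[0,1]$ for which

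$$R=R_i+R_j+s\sum_{l\ne i,j}R_l$$

is singular, and hence belongs to $\mathcal R$. Then $R$ and the matrices $(1-s)R_l$, $l\ne i,j$, form a decomposition of $M$ with $k-1$ terms. Its cost is at most $c$ because $h$ is sublinear. This contradicts the choice of $k$, and the claim follows. In particular,

$$\Big|\det\Big(\sum_it_iR_i\Big)\Big|\le|\det M|\le\frac14\qquad\text{for all }t\in[0,1]^k.\tag{12}$$

Set $u=\sqrt{d/(8\delta)}$. If $\|R_i\|\le1+u$ for all $i$, then (3) gives $\langle V,M\rangle\le c+4\delta(1+u)$, which is (11).

Otherwise, say $\|R_1\|>1+u$. Choose $\theta\in(0,1)$ with $\|\theta R_1\|=1+u$, and let

$$N=M-\theta R_1=(1-\theta)R_1+R_2+\dots+R_k.$$

Then $h(\theta R_1)+h(N)\le c$, $\|N\|_*\le2+u$ and $\sigma_1(N)\ge u$. By (12), $\sigma_2(N)\le1/(4u)$. Applying (3) to $\theta R_1$ and (10) to $N$, we obtain

$$\langle V,M\rangle\le c+\delta(3+2u)+\frac d{4u}=c+3\delta+\sqrt{2d\delta}.$$

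This proves (11), and hence (8). Estimate (9) follows from $\mathcal B\subset\mathcal A+\delta B$ and $\mathcal A\subset\mathcal B+\delta B$. □

The next example shows that the exponent is sharp. It perturbs the algebra of a $2\times2$ Jordan block, the standard nonreflexive example in operator theory. See [11] for distance estimates in that setting.

*Example 3.* For $0\le w\le1$ let

$$\mathcal J_w=\left\{\begin{pmatrix}\alpha&\beta\\-w\beta&\alpha\end{pmatrix}:|\alpha|,|\beta|\le1\right\},\qquad V_w=\sqrt w\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Then $\mathcal J_w\subset2B$ and $d_H(\mathcal J_w,\mathcal J_0)\le w$. For $w>0$ put $T=\operatorname{diag}(1,\sqrt w)$. The set $T^{-1}\mathcal J_wT$ contains $\sqrt w$ times every rotation, so its plenary hull contains $V_w=T^{-1}V_wT$. Therefore $V_w\in plen\,\mathcal J_w$.

For $r>0$, the matrices

$$R_\pm=\begin{pmatrix}1&\pm r\\\mp1/r&-1\end{pmatrix}$$

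have rank one and norm $r+1/r$, and $h_{\mathcal J_0}(R_\pm)=r$. Adding the two inequalities in (3) shows that every $V\in plen(\mathcal J_0+\epsilon B)$ satisfies $V_{11}-V_{22}\le r+\epsilon(r+1/r)$. Take the infimum over $r$, and use (1) with $M=\operatorname{diag}(1,-1)/2$. This gives

$$\operatorname{dist}\big(V_w,plen(\mathcal J_0+\epsilon B)\big)\ge\sqrt w-\sqrt{\epsilon(1+\epsilon)}\qquad(\epsilon\ge0).\tag{13}$$

In particular, $d_H(plen\,\mathcal J_w,plen\,\mathcal J_0)\ge\sqrt w$.

The exponent is also sharp for generalized Jacobians. By Proposition 3, there is $F:R^2\to R^2$ with $\partial F(x)=\mathcal J_0+\min\{1,\|x\|\}B$. For $\|x\|=w\le1$ this set contains $\mathcal J_w$, so $d_H(\mathcal CF(x),\mathcal CF(0))\ge\sqrt{\|x\|}$.

We can now answer the question of [17].

**Theorem 4.** *The mapping $x\mapsto plen\,\mathcal A(x)$ is Hausdorff continuous for every Hausdorff continuous $\mathcal A:R^n\to\mathcal K$ if and only if $\min\{m,n\}=1$ or $m=n=2$.*

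*Proof.* Sufficiency follows from Proposition 2(a) and Theorem 3. In all other cases, take $\mathcal A(x)=\mathcal D_{\min\{1,\|x\|\}}$ from Example 1. □

### 4.2. Sets of discontinuity

Let $\mathcal P$ be the set of orthogonal projectors of the inner product space $R^{m\times n}$. For $\mathcal A\in\mathcal K$, let $P(\mathcal A)\in\mathcal P$ be the projector onto the span of $\mathcal A-\mathcal A$.

We use the following consequence of Hardt's triviality theorem [2, Theorem 9.3.2]. Let $T$ and $\Gamma\subset T\times R^q$ be semi-algebraic, and suppose that every fibre of $\Gamma$ over $T$ is closed. Then $T$ is a finite union of locally closed sets $T_l$ such that $\Gamma\cap(T_l\times R^q)$ is closed in $T_l\times R^q$. Indeed, Hardt's theorem splits $T$ into finitely many semi-algebraic pieces over which the pair $(T\times R^q,\Gamma)$ is homeomorphic to a product, and each piece is a finite union of locally closed sets. See [4] for related results on semi-algebraic set-valued mappings. The convex sets below need not be semi-algebraic.

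**Lemma 1.** *There is a finite cover of $\mathcal P$ by locally closed sets $T_l$ with the following property. Let $\mathcal A_k\to\mathcal A$ in $\mathcal K$, all these sets having the same dimension. Then $P(\mathcal A_k)\to P(\mathcal A)$. If, in addition, $P(\mathcal A)$ and all $P(\mathcal A_k)$ lie in the same $T_l$, then $plen\,\mathcal A_k\to plen\,\mathcal A$.*

*Proof.* Put $\nu=mn$, and for $P\in\mathcal P$ define

$$\Gamma_P=\operatorname{cl}\{(PR_1,\dots,PR_\nu,\,R_1+\dots+R_\nu):R_i\in\mathcal R\}.$$

By the Tarski-Seidenberg theorem, these closed sets are the fibres of a semi-algebraic set $\Gamma$ over $\mathcal P$. Take the corresponding sets $T_l$.

Write $P_k=P(\mathcal A_k)$ and $P=P(\mathcal A)$. Choose a simplex of dimension $\dim\mathcal A$ in $\mathcal A$, and approximate its vertices by points of $\mathcal A_k$. For large $k$ these points span the affine hull of $\mathcal A_k$, so $P_k\to P$. Translate the barycenters of the simplices to $0$. The sets then lie in the ranges of their projectors, and $\mathcal A_k$ contains a ball about $0$ in the range of $P_k$ whose radius is independent of large $k$. Thus, for some $\rho>0$, all large $k$ and all $R$,

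$$h_{\mathcal A}(R)=h_{\mathcal A}(PR),\qquad h_{\mathcal A_k}(R)=h_{\mathcal A_k}(P_kR)\ge\rho\|P_kR\|.\tag{14}$$

By (4), (14) and the continuity of $g_{\mathcal A}$ and $h_{\mathcal A}$,

$$g_{\mathcal A}(M)\le\sum_ih_{\mathcal A}(Y_i)\qquad\text{for all }(Y_1,\dots,Y_\nu,M)\in\Gamma_P.\tag{15}$$

Now suppose that $P$ and all $P_k$ lie in $T_l$, and fix $M$. Choose decompositions $M=\sum_{i=1}^\nu R_i^k$ whose costs for $\mathcal A_k$ are at most $g_{\mathcal A_k}(M)+1/k$. By Proposition 2(c) and (14), the matrices $P_kR_i^k$ are bounded. Pass to a subsequence along which $g_{\mathcal A_k}(M)$ tends to its lower limit and $P_kR_i^k\to Y_i$ for each $i$. Since $\Gamma$ is closed over $T_l$, we have $(Y_1,\dots,Y_\nu,M)\in\Gamma_P$. Hence (15) gives

$$g_{\mathcal A}(M)\le\sum_ih_{\mathcal A}(Y_i)=\liminf_kg_{\mathcal A_k}(M).$$

Together with Proposition 2(c), this proves $g_{\mathcal A_k}\to g_{\mathcal A}$ pointwise. □

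**Theorem 5.** *(a) Let $X$ be a metric space and $\mathcal A:X\to\mathcal K$ be Hausdorff continuous. Then the points at which $plen\,\mathcal A(\cdot)$ is not Hausdorff continuous form a nowhere dense $F_\sigma$ set.*

*(b) Let $\min\{m,n\}\ge2$ and $\max\{m,n\}\ge3$, and let $Z\subset R^n$ be a nowhere dense $F_\sigma$ set. There is a Lipschitz mapping $F:R^n\to R^m$ such that $\partial F$ is Lipschitz continuous in the Hausdorff distance and $\mathcal CF$ is discontinuous exactly at the points of $Z$.*

*Proof.* Part (a). The discontinuities of any mapping between metric spaces form an $F_\sigma$ set. Let $U\subset X$ be nonempty and open. The function $\dim\mathcal A(x)$ is lower semi-continuous and takes finitely many values, so it attains its maximum over $U$ on a nonempty open set $U'$. By Lemma 1, $x\mapsto P(\mathcal A(x))$ is continuous on $U'$.

The preimages of the $T_l$ are finitely many locally closed sets covering $U'$. One of them is dense in a nonempty open set and, being locally closed, has an interior point. On its interior, $plen\,\mathcal A(\cdot)$ is continuous by Lemma 1. Thus every nonempty open set contains a nonempty open set free of discontinuities.

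Part (b). If $Z$ is empty, take $F=0$. Otherwise write $Z=\bigcup_{j\ge1}Z_j$ with $Z_j$ closed and nonempty, and let $Y=\operatorname{cl}Z$. The complement of $Y$ is dense. For each $j$ and $l\ge1$, choose a finite set of points outside $Y$, each within $1/l$ of $Z_j$, whose $2/l$-neighbourhood covers $Z_j\cap B(0,l)$. The union $D_j$ of these sets over $l$ satisfies

$$D_j\cap Y=\emptyset,\qquad(\operatorname{cl}D_j)\cap Y=Z_j.$$

Put $\eta(x)=\min\{1,\operatorname{dist}(x,Y)\}$. Let $\chi=0$ on $Y$, and

$$\chi(x)=\sum_{j\ge1}2^{-j-1}\frac{\eta(x)}{\eta(x)+\operatorname{dist}(x,D_j)}\le\frac12\qquad\text{for }x\notin Y.$$

Define

$$\mathcal A(x)=\mathcal D_{\eta(x)}+(1-\chi(x))\,\eta(x)B.$$

The function $u^2/(u+v)$ has partial derivatives in $[-1,1]$ on the open positive quadrant, so it extends to a Lipschitz function on the closed quadrant. Hence $\chi\eta$ is Lipschitz, and so is $\mathcal A$. Also $\mathcal A$ is bounded, and $0\in\operatorname{int}\mathcal A(x)$ for $x\notin Y$. Proposition 3 gives a Lipschitz mapping $F$ with $\partial F=\mathcal A$.

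Outside $Y$, the projector $P(\mathcal A(x))$ is the identity, so $\mathcal CF$ is continuous there by Lemma 1. On $Y$ we have $\mathcal CF=plen\,\mathcal D_0$.

Let $z\in Y\setminus Z$. Then $\operatorname{dist}(z,D_j)>0$ for each $j$, so $\chi(x)\to0$ as $x\to z$. Since $0\in\mathcal D_\eta$ and $\mathcal D_0\subset\mathcal D_\eta+\eta B$, we have $(1-\chi(x))\mathcal D_0\subset\mathcal A(x)$. Therefore $g_{\mathcal A(x)}\ge(1-\chi(x))g_{\mathcal D_0}$. With Proposition 2(c), this proves continuity at $z$.

Finally, let $z\in Z_j$, and let $x\to z$ within $D_j$. Then $\chi(x)\ge2^{-j-1}$, and (7) gives

$$\operatorname{dist}(E,\mathcal CF(x))\ge1-(1-2^{-j-1})\sqrt{1+\eta(x)^2}\to2^{-j-1}.$$

As $E\in\mathcal CF(z)$, the mapping $\mathcal CF$ is discontinuous at $z$. □

## 5. Continuous approximations

The approximations to $\mathcal CF$ in [17, Theorem 1] contain the plenary hull and lie in the plenary hull of a slightly enlarged set. Such an enlargement can restore continuity, and we now determine at what cost.

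Consider operations $\Phi$ which assign to each $\mathcal A\in\mathcal K$ with $\mathcal A\subset2B$ a compact set satisfying

$$plen\,\mathcal A\subset\Phi(\mathcal A)\subset plen(\mathcal A+\epsilon B).\tag{16}$$

The radius $2$ is only a normalization. Let $\Lambda_{m,n}(\epsilon)$ be the infimum of the Lipschitz constants of such operations with respect to $d_H$.

**Theorem 6.** *Let $\gamma=0$ if $\min\{m,n\}=1$, $\gamma=1/2$ if $m=n=2$, and $\gamma=1$ otherwise. For $0<\epsilon\le1/8$,*

$$\tfrac16\,\epsilon^{-\gamma}\le\Lambda_{m,n}(\epsilon)\le5\,\epsilon^{-\gamma}.$$

*The upper bound holds for $\Phi(\mathcal A)=plen(\mathcal A+\epsilon B)$.*

*Proof.* We begin with the upper bound. Let $\mathcal A,\mathcal B\in\mathcal K$ lie in $2B$, let $\delta=d_H(\mathcal A,\mathcal B)$, and let $\|M\|_*\le1$. By (4), the function $\phi(t)=g_{\mathcal A+tB}(M)$ is an infimum of affine functions of $t\ge0$, so it is concave. Hence

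$$g_{\mathcal B+\epsilon B}(M)-g_{\mathcal A+\epsilon B}(M)\le\phi(\epsilon+\delta)-\phi(\epsilon)\le\frac\delta\epsilon\big(\phi(\epsilon)-\phi(0)\big).$$

If $\gamma=0$, then $\phi(\epsilon)-\phi(0)\le\epsilon$ by Proposition 2(a). If $\gamma=1/2$, this difference is at most $\sqrt{8\epsilon}+4\epsilon\le5\sqrt\epsilon$ by Theorem 3. In every dimension it is at most $4+\epsilon\le5$, because $plen(\mathcal A+\epsilon B)\subset(2+\epsilon)B$ and $\phi(0)\ge-2$. Exchanging $\mathcal A$ and $\mathcal B$ and using (1) gives the upper bound.

For the lower bound, let $\Phi$ satisfy (16) and have Lipschitz constant $L$. For every $V\in plen\,\mathcal A$,

$$L\,d_H(\mathcal A,\mathcal B)\ge\operatorname{dist}(V,\Phi(\mathcal B))\ge\operatorname{dist}\big(V,plen(\mathcal B+\epsilon B)\big).$$

If $\gamma=0$, take $\mathcal A=\{V\}$ with $\|V\|=1$, and $\mathcal B=\{0\}$. This gives $L\ge1-\epsilon$. If $\gamma=1/2$, take $\mathcal A=\mathcal J_{8\epsilon}$, $\mathcal B=\mathcal J_0$ and $V=V_{8\epsilon}$. By (13), $8\epsilon L\ge\sqrt{8\epsilon}-\sqrt{2\epsilon}=\sqrt{2\epsilon}$. If $\gamma=1$, take $\mathcal A=\mathcal D_0$, $\mathcal B=\mathcal D_{3\epsilon}$ and $V=E$. By (7), $3\epsilon L\ge1-\frac13\sqrt{1+9\epsilon^2}\ge\frac12$. In each case $L\ge\epsilon^{-\gamma}/6$. □

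*Remark 3.* Let $\{\mathcal A_\epsilon F\}_{\epsilon>0}$ be a strong continuous approximation to $\partial F$ in the sense of [17, Section 2.3], with values in $\mathcal K$. For $F:R^2\to R^2$, the mappings $plen\,\mathcal A_\epsilon F$ are Hausdorff continuous by Theorem 3. For $F:R^n\to R^n$ with $n\ge3$ they need not be: take $F$ from Theorem 5(b) and $\mathcal A_\epsilon F=\partial F$. In every dimension, the enlarged mappings $plen(\mathcal A_\epsilon F+\epsilon B)$ are Hausdorff continuous by Lemma 1.

## References

1. Bartl, D., Fabian, M. (2021): Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping. Proc. Am. Math. Soc. **149**, 4771–4779
2. Bochnak, J., Coste, M., Roy, M.-F. (1998): Real Algebraic Geometry. Springer, Berlin
3. Borwein, J.M., Moors, W.B., Wang, X. (2001): Generalized subdifferentials: a Baire categorical approach. Trans. Am. Math. Soc. **353**, 3875–3893
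4. Daniilidis, A., Pang, C.H.J. (2011): Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. Lond. Math. Soc. **83**, 637–658
5. Fort, M.K., Jr. (1951): Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102
6. Gfrerer, H., Outrata, J.V. (2024): On the role of semismoothness in nonsmooth numerical analysis: Theory. arXiv:2405.14637
7. Harris, T.L.J. (2018): Upper semicontinuity of the lamination hull. ESAIM Control Optim. Calc. Var. **24**, 1503–1510
8. Hiriart-Urruty, J.-B. (1982): Characterizations of the plenary hull of the generalized Jacobian matrix. Math. Program. Study **17**, 1–12
9. Imbert, C. (2002): Support functions of the Clarke generalized Jacobian and of its plenary hull. Nonlinear Anal. **49**, 1111–1125
10. Kolář, J. (2003): Non-compact lamination convex hulls. Ann. Inst. H. Poincaré Anal. Non Linéaire **20**, 391–403
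11. Kraus, J., Larson, D.R. (1986): Reflexivity and distance formulae. Proc. Lond. Math. Soc. **53**, 340–356
12. Qi, L., Sun, J. (1993): A nonsmooth version of Newton's method. Math. Program. **58**, 353–367
13. Ralph, D. (1990): "Rank-1 Support Functionals and the Generalized Jacobian, Piece-wise Linear Homeomorphisms". Ph.D. Thesis, University of Wisconsin, Madison, WI
14. Robinson, S.M. (1975): An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273
15. Schneider, R. (2014): Convex Bodies: The Brunn-Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge
16. Sweetser, T.H. (1977): A minimal set-valued strong derivative for vector-valued Lipschitz functions. J. Optim. Theory Appl. **23**, 549–562
17. Xu, H. (1999): Set-valued approximations and Newton's methods. Math. Program. **84**, 401–420
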